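\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Stability Proof for a Velocity and Disturbance Estimator of Autonomous Surface Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bejarano, N-Yo, and Orihuela designed an estimator that recovers the velocities and lumped disturbances of a surface vehicle from its position and heading, with gains computed from linear matrix inequalities. This paper gives a short, self-contained proof of their result that the estimation errors are input-to-state stable. The assumptions are the original ones: bounded disturbance derivative, known yaw-rate limits, bounded position noise, and exact heading. One argument covers the rotational and positional observers, by showing that the error never leaves an explicit shrinking ellipsoid. It needs no stability theorem and no auxiliary parameter, and its estimate implies the original error bounds. The matrix inequalities are also shown to be feasible for all finite yaw-rate limits.
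\end{abstract}

\begin{IEEEkeywords}
Autonomous surface vehicles, extended state observers, input-to-state stability, linear matrix inequalities.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} autonomous surface vehicle (ASV) with a modest sensor suite knows where it is and where it points. Its motion controller also needs the velocities, and benefits from knowing the combined effect of wind, waves, currents, and uncertain hydrodynamics. Observers that supply this information are surveyed in \cite{gu}. Among them, extended state observers treat the lumped disturbance as a further state, to be estimated along with the velocities.

Liu \emph{et al.} developed such an observer for ASVs with noiseless measurements \cite{liu}. Bejarano \emph{et al.} admitted bounded position noise, separated the estimator into rotational and positional parts, and computed the gains by optimization under linear matrix inequalities (LMIs) \cite{source}. Their main result is that the positional error is input-to-state stable (ISS) \cite[Theorem III.2]{source}. A companion result treats the rotational error \cite[Theorem III.1]{source}.

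Two routes are commonly followed from inequalities of this kind to ISS. The first, taken in \cite{source}, reserves a fraction of the dissipation to dominate the inputs and then appeals to the Lyapunov theorem for ISS \cite{sontag,khalil}. The second separates state and input by Young's inequality and solves the resulting linear differential inequality; a recent account for estimation errors is given by Baranowski \cite{baranowski}. Each introduces a parameter that trades decay rate against final error.

This work keeps the estimator of \cite{source} unchanged and contributes the following:
\begin{itemize}
\item Both stability theorems follow, under their original assumptions, from one identity for the body-frame error and one scalar comparison. No external result is invoked.
\item The trade-off parameter disappears. The resulting estimate is explicit, holds at every feasible point of the LMIs, and implies the bounds of \cite{source}.
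\item The LMIs are feasible for all finite yaw-rate limits and every prescribed decay rate, a question left open in \cite[Remark 7]{source}. The stability proof does not depend on this addition.
\end{itemize}

The body-frame coordinates and the quadratic function are those of \cite{source}, since the LMIs are written in terms of them. This change of frame and the test at the two extreme yaw rates go back to Lindegaard \cite{lindegaard}; see also \cite{liu}. Comparison with a scalar function is classical \cite{khalil}, as are estimates of exponential convergence to a ball \cite{corless}. The simplification comes from treating both observers as one system, and from choosing a comparison function that matches the dissipation inequality as it stands.

Section~\ref{secProblem} recalls the model and the estimator. Section~\ref{secAnalysis} contains the proof and the feasibility result. Section~\ref{secDiscussion} compares the bounds and examines the design objective, and Section~\ref{secConclusions} concludes.

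\section{Problem formulation}\label{secProblem}
\subsection{Preliminaries}
Tuples denote stacked column vectors. The Euclidean norm and its induced matrix norm are written $\norm{\cdot}$, and $\norm{\cdot}_\infty$ is the essential supremum over $t\geqslant0$. Inputs are measurable, states are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

\begin{definition}[\cite{sontag}]
An error $e$ is \emph{ISS} with respect to an input $w$ if there are $\Xi\in\mathcal{KL}$ and $\phi\in\mathcal K_\infty$ with
\[
\norm{e(t)}\leqslant\Xi(\norm{e(0)},t)+\phi(\norm{w}_\infty),\qquad t\geqslant0,
\]
for every initial error, bounded input, and admissible motion of the vehicle.
\end{definition}

\subsection{ASV Dynamics}
Let $\eta_p\in\mathbb R^2$ be the position, $\psi$ the heading, $\nu_p\in\mathbb R^2$ the surge and sway velocities, and $r$ the yaw rate. The planar model used in \cite{liu,source} is
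\begin{equation}\label{eqModel}
\begin{gathered}
\dot\eta_p=R_2(\psi)\nu_p,\qquad \dot\psi=r,\\
(\dot\nu_p,\dot r)=M^{-1}\tau+(\sigma_p,\sigma_r).
\end{gathered}
\end{equation}
Here $R_2(\psi)$ is the planar rotation through $\psi$, $M$ is the inertia matrix, and $\tau$ is the control action, so that $(a_p,a_\psi):=M^{-1}\tau$ is known. All remaining accelerations are collected in the lumped disturbance $(\sigma_p,\sigma_r)$.

\begin{assumption}\label{asSigma}
The derivatives $\omega_p=\dot\sigma_p$ and $\omega_\psi=\dot\sigma_r$ are bounded.
\end{assumption}
\begin{assumption}\label{asYaw}
The yaw rate stays in a known finite interval $[r_{\min},r_{\max}]$.
\end{assumption}
\begin{assumption}\label{asNoise}
The sensors deliver $\psi$ exactly and $\eta_p+n_p$, where the noise $n_p$ is bounded.
\end{assumption}

\subsection{Observer Structure}
The rotational and positional parts of \eqref{eqModel} are the two instances, listed in Table~\ref{tabInstances}, of the system
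\begin{equation}\label{eqChain}
\dot\eta=R\nu,\quad \dot\nu=a+\sigma,\quad \dot\sigma=\omega,\quad y=\eta+n,
\end{equation}
where $\eta,\nu,\sigma\in\mathbb R^d$, the matrix $R$ is orthogonal, and $\dot R=rRS$.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{The two subsystems}\label{tabInstances}
\centering
\begin{tabular}{ccc}
 & \textbf{Rotational} ($d=1$) & \textbf{Positional} ($d=2$)\\ \hline
$(\eta,\nu,\sigma)$ & $(\psi,r,\sigma_r)$ & $(\eta_p,\nu_p,\sigma_p)$\\
$(a,\omega,n)$ & $(a_\psi,\omega_\psi,0)$ & $(a_p,\omega_p,n_p)$\\
$R$ & $1$ & $R_2(\psi)$\\
$S$ & $0$ & $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$\\[2pt] \hline
\end{tabular}
\end{table}

In either case, the observer of \cite{source} for $\chi=(\eta,\nu,\sigma)$ is
\begin{equation}\label{eqObserver}
\dot{\hat\chi}=(R\hat\nu,\;a+\hat\sigma,\;0)+L(y-\hat\eta),
\end{equation}
and its error is $e=\chi-\hat\chi=(e_1,e_2,e_3)$.

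\begin{problem}[\cite{source}]\label{problem}
Choose the gains $L$ so that
\begin{itemize}
\item[(i)] the rotational error is ISS with respect to $\omega_\psi$;
\item[(ii)] the positional error is ISS with respect to $(\omega_p,n_p)$.
\end{itemize}
\end{problem}

In \cite{source} the gains are also asked to minimize the steady-state error bound. The proofs there take this to mean minimizing a factor $\norm\Upsilon$ of the bound, defined below, and the same meaning is adopted here. Section~\ref{secObjective} returns to this point.

\section{Observer Design and Analysis}\label{secAnalysis}
\subsection{Rotational and Positional Observers}
With blocks of size $d\times d$, put
\begin{gather*}
A=\begin{bmatrix}0&I&0\\0&0&I\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\I\end{bmatrix},\quad
C=\begin{bmatrix}I&0&0\end{bmatrix},\\
T=\diag(R^T,I,I),\qquad J=\diag(S^T,0,0).
\end{gather*}
Fix weights $k_\omega,k_n\geqslant0$. For symmetric $P\in\mathbb R^{3d\times3d}$ and $W\in\mathbb R^{3d\times d}$, write
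\[
H(r)=P(A+rJ)+WC,\qquad
\Upsilon=\begin{bmatrix}k_\omega PB& k_nW\end{bmatrix}.
\]
The gain of \cite{source} is
\begin{equation}\label{eqGain}
L=-T^{-1}P^{-1}WR^T,
\end{equation}
where $P$ and $W$ come from the program
\begin{subequations}\label{eqProgram}
\begin{align}
&\min_{P,W,\beta}\ \beta\quad\text{subject to}\quad P>0,\\
&H(r)+H(r)^T+I\leqslant0,\quad r\in\{r_{\min},r_{\max}\},\label{eqLMIa}\\
&\begin{bmatrix}-\beta I&\Upsilon\\ \Upsilon^T&-\beta I\end{bmatrix}\leqslant0.\label{eqLMIb}
\end{align}
\end{subequations}
For $d=2$ this is the positional design of \cite{source}. For $d=1$ and $(k_\omega,k_n)=(1,0)$ it is the rotational design, since then $T=I$, $J=0$, and the zero column of $\Upsilon$ has no effect.

\begin{theorem}\label{thMain}
Let Assumptions \ref{asSigma}--\ref{asNoise} hold. For either subsystem, let $(P,W,\beta)$ be any feasible point of \eqref{eqProgram}, optimal or not, and let $L$ be given by \eqref{eqGain}. Set
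\[
\lambda=\lambda_{\max}(P),\quad \kappa=\frac{\lambda}{\lambda_{\min}(P)},\quad f=PB\omega+WR^Tn.
\]
(a) For all $t\geqslant0$,
\begin{equation}\label{eqMain}
\norm{e(t)}\leqslant\sqrt\kappa\,\Bigl(\norm{e(0)}\exp\bigl(-\tfrac{t}{2\lambda}\bigr)+2\norm f_\infty\Bigr).
\end{equation}
In particular, these gains solve Problem~\ref{problem} (i) and (ii).

\noindent(b) If $\omega=k_\omega\Gamma_\omega$ and $n=k_n\Gamma_n$, with $\Gamma=(\Gamma_\omega,\Gamma_n)$ bounded, then $\norm f_\infty\leqslant\norm\Upsilon\,\norm\Gamma_\infty$, so that
\begin{equation}\label{eqFinal}
\limsup_{t\to\infty}\norm{e(t)}\leqslant2\sqrt\kappa\,\norm\Upsilon\,\norm\Gamma_\infty.
\end{equation}
Constraint \eqref{eqLMIb} is equivalent to $\norm\Upsilon\leqslant\beta$. Thus \eqref{eqProgram} is the minimization of the factor $\norm\Upsilon$ subject to $P>0$ and \eqref{eqLMIa}.
\end{theorem}

\begin{proof}
Subtracting \eqref{eqObserver} from \eqref{eqChain} gives
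\[
\dot e=(Re_2,\,e_3,\,\omega)-L(e_1+n).
\]
Let $z=Te=(R^Te_1,e_2,e_3)$, so that $\norm z=\norm e$. Since $\dot T=rJT$, the gain \eqref{eqGain} yields
$\dot z=rJz+Az+B\omega+P^{-1}W(Cz+R^Tn)$, that is,
\begin{equation}\label{eqError}
P\dot z=H(r)z+f.
\end{equation}
As $H$ is affine in $r$, inequality \eqref{eqLMIa} holds on all of $[r_{\min},r_{\max}]$. With $V=z^TPz$ and $b=2\norm f_\infty$, it follows that
\begin{equation}\label{eqDissipation}
\dot V=2z^TH(r)z+2z^Tf\leqslant-\norm z\,(\norm z-b).
\end{equation}

Now consider the shrinking radius
\[
\rho(t)=b+\norm{e(0)}\exp\bigl(-\tfrac t{2\lambda}\bigr).
\]
Whenever $V>\lambda\rho^2$, one has $\norm z>\rho\geqslant b$, and \eqref{eqDissipation} gives
\[
\dot V\leqslant-\rho\,(\rho-b)=\tfrac{d}{dt}(\lambda\rho^2).
\]
Hence $V-\lambda\rho^2$, which is non-positive at $t=0$, is non-increasing on every interval where it is positive. It therefore never becomes positive. Thus $\lambda_{\min}(P)\norm e^2\leqslant V\leqslant\lambda\rho^2$, which is \eqref{eqMain}. Since $\norm f\leqslant\norm{PB}\,\norm\omega+\norm W\,\norm n$, the error is ISS.

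For (b), note that $f=\Upsilon\,(\Gamma_\omega,R^T\Gamma_n)$ and that $R$ preserves norms. Finally, \eqref{eqLMIb} says that $2\xi^T\Upsilon\zeta\leqslant\beta(\norm\xi^2+\norm\zeta^2)$ for all $\xi,\zeta$. Taking unit vectors gives $\norm\Upsilon\leqslant\beta$, and the converse follows from $2\norm\xi\,\norm\zeta\leqslant\norm\xi^2+\norm\zeta^2$.
\end{proof}

\begin{remark}\label{remMax}
The bounds in \cite{source} are written as a maximum and contain a parameter $0<\theta<1$. They follow from Theorem~\ref{thMain} because $s_1+s_2$ is a convex combination of $s_1/(1-\theta)$ and $s_2/\theta$. Explicitly, in the setting of (b),
\[
\norm{e(t)}\leqslant\sqrt\kappa\,\max\Bigl\{\frac{\norm{e(0)}\exp(-\frac t{2\lambda})}{1-\theta},\ \frac{2\norm\Upsilon\,\norm\Gamma_\infty}{\theta}\Bigr\}.
\]
Part (a) does not rescale the inputs. It therefore also covers an observer that is tuned with $k_n=0$ and then exposed to noise.
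\end{remark}

\begin{remark}\label{remRate}
A convergence rate $\delta\geqslant0$ is prescribed in \cite{source} through the optional constraints
\begin{equation}\label{eqRate}
H(r)+H(r)^T+2\delta P\leqslant0,\quad r\in\{r_{\min},r_{\max}\}.
\end{equation}
Under \eqref{eqRate}, the rate $1/(2\lambda)$ in \eqref{eqMain} may be replaced by $\max\{\delta,1/(2\lambda)\}$. Indeed, for a given motion of the vehicle, \eqref{eqError} is linear, so $z$ is the sum of a free response and a forced response starting at zero. The first satisfies $\dot V\leqslant-\max\{2\delta,1/\lambda\}V$. The second has norm at most $\sqrt\kappa\,b$, by the proof above.
\end{remark}

\subsection{Feasibility}
Feasibility of the positional program is established in \cite{source} for $r_{\min}=r_{\max}=0$. The general case follows from the standard high-gain scaling, as used by Gauthier \emph{et al.} \cite{gauthier}, because that scaling commutes with $J$.

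\begin{proposition}\label{propFeasible}
For either subsystem, all finite $r_{\min}\leqslant r_{\max}$, and all $k_\omega,k_n,\delta\geqslant0$, the constraints of \eqref{eqProgram} and \eqref{eqRate} have a common solution.
\end{proposition}

\begin{proof}
Let $K=[\,3I\ \ 3I\ \ I\,]^T$ and $F=A-KC$. The characteristic polynomial of $F$ is $(s+1)^{3d}$, so
$X=\int_0^\infty\exp(F^Tt)\exp(Ft)\,dt$ is positive definite and satisfies $XF+F^TX=-I$. With $\bar r=\max\{|r_{\min}|,|r_{\max}|\}$, choose
\begin{gather*}
h=1+2(\bar r+\delta)\norm X,\qquad D=\diag(h^2I,hI,I),\\
P=DXD,\qquad W=-h^3DXK,\qquad \beta=\norm\Upsilon.
\end{gather*}
From $DA=hAD$, $DJ=JD$, and $CD=h^2C$, one obtains $H(r)=DX(hF+rJ)D$. Since $\norm J\leqslant1$, for $|r|\leqslant\bar r$,
\begin{align*}
&H(r)+H(r)^T+2\delta P\\
&\quad=D\bigl[-hI+r(XJ+J^TX)+2\delta X\bigr]D\\
&\quad\leqslant-D^2\leqslant-I.
\end{align*}
This implies both \eqref{eqLMIa} and \eqref{eqRate}, and \eqref{eqLMIb} holds by the choice of $\beta$.
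\end{proof}

\section{Discussion of the Results}\label{secDiscussion}
\subsection{Comparison with Similar Approaches}
All three arguments in Table~\ref{tabComparison} pass through \eqref{eqDissipation}, where one may take $b=2\norm\Upsilon\,\norm\Gamma_\infty$. In \cite{source}, it is weakened to $\dot V\leqslant-(1-\theta)\norm z^2$ for $\norm z\geqslant b/\theta$, and the passage to trajectories is left to the general ISS theory. Young's inequality weakens it instead to
\[
\dot V\leqslant-\frac{1-\varepsilon}{\lambda}V+\frac{b^2}{4\varepsilon},\qquad 0<\varepsilon<1.
\]
This inequality is then solved and a square root is split, as in \cite[Proposition 1]{baranowski}. Neither weakening is needed here, because $\lambda\rho^2$ already satisfies \eqref{eqDissipation} with equality when $\norm z$ is replaced by $\rho$.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.5}
\caption{Estimates obtained from \eqref{eqDissipation}}\label{tabComparison}
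\centering
\begin{tabular}{ccc}
\textbf{Argument} & \textbf{Decay rate} & \textbf{Final error bound}\\ \hline
\cite{source} & not specified & $\sqrt\kappa\,b/\theta$\\
Young's inequality & $(1-\varepsilon)/(2\lambda)$ & $\sqrt\kappa\,b/\sqrt{4\varepsilon(1-\varepsilon)}$\\
Theorem~\ref{thMain} & $1/(2\lambda)$ & $\sqrt\kappa\,b$\\ \hline
\end{tabular}
\end{table}

\subsection{Meaning of the Design Objective}\label{secObjective}
The objective $\beta$ alone controls the steady-state error in the mean-square sense. The right-hand side of \eqref{eqDissipation} is at most $(b^2-\norm z^2)/2$, so $\int_0^t\norm e^2\leqslant2V(0)+b^2t$. In the setting of Theorem~\ref{thMain}(b), this gives
\begin{equation}\label{eqRMS}
\limsup_{t\to\infty}\Bigl(\frac1t\int_0^t\norm{e(s)}^2ds\Bigr)^{1/2}\leqslant2\beta\,\norm\Gamma_\infty.
\end{equation}

The pointwise bound \eqref{eqFinal}, like that of \cite{source}, also contains $\kappa$, which depends on the decision variable $P$. The next result shows that minimizing $\norm\Upsilon$ does not in general amount to minimizing $\sqrt\kappa\,\norm\Upsilon$. It also explains why Theorem~\ref{thMain} is stated for all feasible points: an exact minimizer need not exist.

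\begin{proposition}\label{propObjective}
For either subsystem with $(k_\omega,k_n)=(1,0)$, the infimum of \eqref{eqProgram} is $1/2$ and is not attained. Every feasible point satisfies $\kappa\geqslant1/(4\beta^2-1)$, and $\sqrt\kappa\,\norm\Upsilon\to\infty$ along every minimizing sequence.
\end{proposition}

\begin{proof}
Fix a unit vector $v\in\mathbb R^d$, and put $\xi_2=(0,v,0)$, $\xi_3=(0,0,v)$, and $p_{ij}=\xi_i^TP\xi_j$. Since $H(r)\xi_3=P\xi_2$, testing \eqref{eqLMIa} on $\xi_3$ gives $p_{23}\leqslant-1/2$. Hence
\[
\beta^2\geqslant\norm\Upsilon^2\geqslant\norm{P\xi_3}^2\geqslant\tfrac14+p_{33}^2>\tfrac14.
\]
Positivity of $P$ gives $p_{22}p_{33}\geqslant p_{23}^2\geqslant1/4$, and so
\[
\kappa\geqslant\frac{p_{22}}{p_{33}}\geqslant\frac1{4p_{33}^2}\geqslant\frac1{4\beta^2-1}.
\]

It remains to approach the value $1/2$. For $\varepsilon>0$, take $q=\frac12+\varepsilon$, $c>q^2/\varepsilon$, and
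\[
P=\begin{bmatrix}pI&-\mu I&0\\-\mu I&cI&-qI\\0&-qI&\varepsilon I\end{bmatrix},\qquad W=-\gamma C^T.
\]
The lower-right $2d\times2d$ block of $P$ is positive definite. The same block of $H(r)+H(r)^T+I$ is
\[
\begin{bmatrix}(1-2\mu)I&cI\\cI&-2\varepsilon I\end{bmatrix}.
\]
Choose $\mu$ large enough to make it negative definite, and then $p$ large enough to make $P>0$. The only effect of $\gamma$ on $H(r)+H(r)^T+I$ is to subtract $2\gamma I$ from its upper-left block, so a large $\gamma$ ensures \eqref{eqLMIa} at both endpoints. The value $\beta=\norm{PB}=(q^2+\varepsilon^2)^{1/2}$ is thus feasible, and it tends to $1/2$ as $\varepsilon\to0$.
\end{proof}

\section{Conclusions and future work}\label{secConclusions}
Under the assumptions of \cite{source}, both of its stability theorems reduce to the identity \eqref{eqError} and the fact that the body-frame error stays in the ellipsoid $z^TPz\leqslant\lambda\rho(t)^2$. This recovers the original error bounds with an explicit transient and without the factor $1/\theta$. Gains satisfying the LMIs exist for all finite yaw-rate limits.

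The design objective controls the factor $\norm\Upsilon$ and the mean-square bound \eqref{eqRMS}; optimality of the true worst-case error is not claimed. Proposition~\ref{propObjective} suggests including the conditioning of $P$ in the design. Heading noise, which is excluded by Assumption~\ref{asNoise}, would require a further argument.

\end{document}
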